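# Beyond Elliptical Perturbations: The Pure Privacy Cost of $d$ Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimherr and Awan showed that an elliptical process can give pure differential privacy for every choice of $d$ linear functionals of a summary, although it cannot protect the whole summary. We determine how far the dependence on $d$ can be improved by arbitrary additive noise, for symmetric convex sensitivity sets. Every elliptical process of infinite rank has privacy loss $\Omega(\sqrt d)$. For Cameron–Martin sensitivity in a Hilbert space, we characterize all achievable growth rates. The rate $\sqrt d$ is never optimal there, and for the Brownian covariance it can be lowered to almost $\log d$. In a separable Banach space, we show that any sensitivity set that can be protected against one query can be protected against $d$. If the space is infinite dimensional, the worst-case factor by which the median error must grow is $d^{1/p+o(1)}$, where $p$ is the supremum of its Rademacher types. Finally, every kernel bounded by one on a finite domain admits noise with supremum norm error $O(d/\epsilon)$, regardless of the size of the domain. This is optimal in the worst case for $\epsilon\le1$.

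## 1 Introduction

One way to protect a functional summary $T_D$ of a database $D$ is to draw a noise process $X$ once, and answer every later query from $T_D+X$. The answers are then consistent with one another, and a bound on $\|X\|$ controls the error of all linear queries at once. Reimherr and Awan (2019) studied this approach for elliptical $X$. Their Corollary 1 shows that suitable elliptical processes give pure differential privacy ($\epsilon$-DP) for any $d$ linear functionals, with $\epsilon$ depending on $d$ but not on the functionals. Their Theorem 4 shows that no elliptical process of infinite rank gives $\epsilon$-DP for the full summary.

These results leave a quantitative question open. Write $\epsilon_d$ for the largest privacy loss that $d$ linear queries can cause. How slowly can $\epsilon_d$ grow if the noise may have any distribution? For elliptical processes the answer is $\sqrt d$, whatever the covariance (Theorem 1). For general noise it depends on the geometry of the problem, and we give three answers.

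First, suppose the summary lies in a Hilbert space and has bounded sensitivity in the Cameron–Martin norm of a covariance with eigenvalues $a_1^2\ge a_2^2\ge\cdots$. The smallest median error compatible with $\epsilon_d\le\epsilon\le1$ is, up to universal constants,
$$\frac1\epsilon\Big[\sum_{i\le d}a_i+\Big(d\sum_{i>d}a_i^2\Big)^{1/2}\Big].$$
We also characterize the rates that a single process can achieve for all $d$ simultaneously (Theorem 2).

Second, consider any bounded symmetric convex sensitivity set in a separable Banach space. We convert noise that withstands one linear query into noise that withstands $d$ (Theorem 3). In every infinite dimensional space, the cost of this conversion has the best possible exponent, namely the reciprocal of the supremum of the types of the space (Theorems 4 and 5). This is our main result. The factor $\sqrt d$ is thus the worst case in $L^2$, but it becomes $d^{1/p}$ in $L^p$ for $1<p<2$, and $d$ in $C[0,1]$.

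Third, the conversion gives a dimension-free bound in the supremum norm. For any kernel bounded by one on a finite domain, error $O(d/\epsilon)$ suffices, and some kernels require it (Theorem 6). No scale mixture of Gaussians has such a guarantee, even for $d=1$.

As in Reimherr and Awan's corollary, our guarantees concern an analyst who sees $d$ linear functionals. They do not license publishing $T_D+X$ itself. Our lower bounds concern data-independent additive noise, with no assumptions on its moments, symmetry, or dependence structure.

**Related Work:** Differential privacy was introduced by Dwork et al. (2006). Hall et al. (2013) and Mirshani et al. (2019) developed Gaussian perturbations of functions, which give $(\epsilon,\delta)$-DP. Wei et al. (2026) study the optimality of Gaussian noise for that notion in high dimensions. Lin and Reimherr (2024) obtain pure DP for a whole function from a process with independent Laplace coefficients, under a weighted $\ell^1$ sensitivity condition that is stronger than Cameron–Martin sensitivity. Hardt and Talwar (2010) and Nikolov et al. (2013) give nearly optimal Euclidean error when the queries are fixed before the noise is designed. Here one noise must serve every choice of queries. Chaudhuri et al. (2019) also restrict the adversary, by limiting the test functions in the variational form of a divergence. Our adversary may apply any test to $d$ linear measurements. We know of no earlier work that determines the optimal dependence on $d$ in this model.

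Several of our tools are borrowed. Lemma 1 refines the volume argument of Hardt and Talwar. The expression displayed above is familiar from Rademacher sums (Montgomery-Smith, 1990). Theorem 3 assumes a small-ball condition like that of Mendelson (2015), and uses a Poisson series of the kind studied by Rosiński (1990). The use of trigonometric functions and tensor powers in Theorem 6 is inspired by Krivine (1979). The case $d=1$ of that theorem is closely related to the extension of Grothendieck's theorem to $p$-summing operators with $p<1$ (Maurey, 1974).

**Organization:** Section 2 gives the definitions and the inequality behind our general lower bounds. Section 3 treats elliptical processes and Hilbert spaces, and Section 4 treats Banach spaces. Section 5 discusses open questions. The main arguments are sketched where the results are stated, and complete proofs are in Section 6.

## 2 Privacy Against Linear Queries

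Throughout, $\mathbb X$ is a real separable Banach space, and a *noise* is a Borel random element of $\mathbb X$. A *sensitivity set* is a bounded convex set $K=-K$ containing a nonzero vector. It represents the possible values of $T_D-T_{D'}$ for adjacent databases. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a dependence is indicated. The $\gamma_j$ are independent standard normal variables.

For a random vector $Y\in\mathbb R^d$ and $z\in\mathbb R^d$, let $L(Y;z)$ be the least $\epsilon$ such that
$$e^{-\epsilon}P(Y\in A)\le P(Y+z\in A)\le e^{\epsilon}P(Y\in A)\quad\text{for all Borel }A,$$
with $L=\infty$ if there is none.

**Definition 1.** The *$d$-query privacy loss* of a noise $X$ is
$$\epsilon_d(X,K)=\sup\{L(GX;Gh):\ h\in K,\ G:\mathbb X\to\mathbb R^d\text{ continuous and linear}\}.$$
With $\operatorname{med}\|X\|=\min\{r:P(\|X\|\le r)\ge1/2\}$, the *optimal error* is
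$$R_d(K,\epsilon)=\inf\{\operatorname{med}\|X\|:\epsilon_d(X,K)\le\epsilon\}.$$

The same bound $\epsilon_d$ holds if the queries are chosen adaptively from a countable family. Indeed, any event splits according to the sequence of queries asked, and each piece depends on only $d$ fixed functionals.

We use four elementary facts.

- **(F1)** $L(Y;z+z')\le L(Y;z)+L(Y;z')$.
- **(F2)** $L(Y+Y';z)\le L(Y;z)$ when $Y'$ is independent of $Y$.
- **(F3)** If $Y_n\to Y$ in law and $z_n\to z$, then $L(Y;z)\le\liminf L(Y_n;z_n)$. This holds because the defining inequalities can be tested on nonnegative bounded continuous functions.
- **(F4)** If $Y$ has a positive continuous density $f$, then $L(Y;z)=\sup_y|\log f(y+z)-\log f(y)|$.

The next lemma says that a private noise cannot often have many small coordinates.

**Lemma 1.** *Suppose that $L(Y;z)\le\epsilon$ for all $z\in\prod_{i=1}^d[-t_i,t_i]$. Then for all $b_1,\dots,b_d>0$,*
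$$E\prod_{i=1}^d\Big(1+\frac{t_i}{b_i}\mathbf 1\{|Y_i|\le b_i\}\Big)\le e^\epsilon.$$

## 3 Cameron–Martin Sensitivity

### 3.1 Elliptical Processes

A centered elliptical process of infinite rank has the form $VZ$, where $Z$ is a centered Gaussian and $V>0$ is an independent scalar (Reimherr and Awan, 2019, Theorem 1). The Cameron–Martin norm of $Z$ is
$$\|h\|_{\mathbb H}=\sup\{g(h):g\in\mathbb X^*,\ Eg(Z)^2\le1\},$$
and $\mathbb H$ is the space on which it is finite. We call $V$ *Pareto* if $P(V>v)=v^{-3}$ for $v\ge1$. In that case $EV=3/2$ and $EV^2=3$.

**Theorem 1.** *Let $X=VZ$, with $Z$ centered Gaussian and $V>0$ independent of $Z$. Put $\Delta=\sup_{h\in K}\|h\|_{\mathbb H}$ and $v_0=\operatorname{ess\,inf}V$.*

*(a) If $\dim\mathbb H=\infty$, then $\liminf_{d\to\infty}\epsilon_d(X,K)/\sqrt d\ge\Delta/v_0$, where $\Delta/0=\infty$.*

*(b) If $V$ is Pareto, then $\epsilon_d(X,K)\le\Delta\sqrt{\min(d,\dim\mathbb H)+3}$.*

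A Pareto variable has $v_0=1$, so the constant in (a) is sharp. Since $\Delta>0$ for every choice of $Z$, a rougher covariance cannot improve the rate $\sqrt d$.

### 3.2 Optimal Noise in Hilbert Spaces

For a positive sequence $c=(c_i)$, let $S_d(c)=\sup_{|J|=d}(\sum_{i\in J}c_i^2)^{1/2}$.

**Theorem 2.** *Let $(e_i)$ be an orthonormal sequence in a Hilbert space $\mathbb X$. Let $a_1\ge a_2\ge\dots>0$ satisfy $\sum a_i^2<\infty$, and let $K=\{\sum a_iu_ie_i:\sum u_i^2\le1\}$.*

*(a) For all $d\ge1$ and $0<\epsilon\le1$,*
$$R_d(K,\epsilon)\asymp\frac1\epsilon\Big[\sum_{i\le d}a_i+\Big(d\sum_{i>d}a_i^2\Big)^{1/2}\Big].$$

*(b) Let $(\rho_d)$ be a positive sequence. Some noise satisfies $\epsilon_d(X,K)=O(\rho_d)$ if and only if some positive sequence $c$ satisfies $\sum a_i^2/c_i^2<\infty$ and $S_d(c)=O(\rho_d)$.*

*Proof Sketch.* The number $c_i$ is the ratio of sensitivity to noise in direction $e_i$. Lemma 1 shows that querying the most exposed coordinates costs about $S_d(c)$. Conversely, we group coordinates with comparable $c_i$ and give each group an independent elliptical noise. No $d$ functionals then cost more than $7S_d(c)$. ∎

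One can always choose $c_i\to0$ with $\sum a_i^2/c_i^2<\infty$. Hence $\epsilon_d=o(\sqrt d)$ is always achievable, and an elliptical process is never rate optimal here.

**Example 1 (Brownian Covariance).** In $L^2[0,1]$ we have $a_i\asymp1/i$, so $R_d(K,\epsilon)\asymp\log(2d)/\epsilon$. A single noise can achieve
$$\epsilon_d=O\big(\log d\,(\log\log d)^\alpha\big)$$
if and only if $\alpha>1/2$. For sufficiency, take $c_i^2=(\log i)(\log\log i)^{2\alpha}/i$ for large $i$. For necessity, let $c$ be as in (b) and put $B_j=\{i:2^{2^j}<i\le2^{2^{j+1}}\}$. Cauchy–Schwarz gives
$$\sum_{B_j}a_i^2/c_i^2\ \ge\ \Big(\sum_{B_j}a_i\Big)^2\Big/\sum_{B_j}c_i^2=\Omega(j^{-2\alpha}),$$
and these terms must be summable.

## 4 Arbitrary Sensitivity in Banach Spaces

### 4.1 From One Query to Many

Define
$$\tau_d=\sup\Big\{E\Big\|\sum_{j=1}^d\gamma_jx_j\Big\|:\ x_j\in\mathbb X,\ \|x_j\|\le1\Big\}.$$
This sequence is nondecreasing and subadditive, and $\tau_d\le d$. The space has *type* $q\in[1,2]$ if, for some $T_q$, all finite sums with independent random signs satisfy $E\|\sum\pm x_j\|\le T_q(\sum\|x_j\|^q)^{1/q}$. Conditioning on the $|\gamma_j|$ then gives $\tau_d\le T_qd^{1/q}$.

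Write $\sigma(g)=\sup_{h\in K}g(h)$ for the sensitivity of a query $g\in\mathbb X^*$.

**Theorem 3.** *Suppose that a random element $\xi$ satisfies $\|\xi\|\le r$ almost surely, and*
$$P\big(|g(\xi)|\ge\sigma(g)\big)\ge\beta>0\quad\text{for all }g\in\mathbb X^*.\tag{1}$$
*Then for each $d$ there is a noise $X$ with $E\|X\|\le600\,r\tau_d/\beta$ and $\epsilon_d(X/\epsilon,K)\le\epsilon$ for all $\epsilon>0$.*

*Consequently, every sensitivity set satisfies $R_d(K,\epsilon)\lesssim\tau_dR_1(K,\epsilon)$ for $0<\epsilon\le1$.*

*Proof Sketch.* Take $X=2VZ$, where
$$Z=\sum_{k\ge0}2^{-k}\sum_{j=1}^{N_k}\gamma_{kj}\xi_{kj}.\tag{2}$$
Here $V$ is Pareto, the $N_k$ are Poisson with mean $m=96d/\beta$, the $\xi_{kj}$ are copies of $\xi$, and all variables are independent. Given the $N_k$ and $\xi_{kj}$, the noise is elliptical. For pure DP it is not enough that its random covariance is usually large, since an unlikely output could reveal that the covariance was small. We use the Mecke formula to bound the average sensitivity under the posterior given *any* output. ∎

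The noise in Theorem 3 depends on $d$. This can be avoided at a logarithmic cost.

**Corollary 1.** *If $R_1(K,1)<\infty$, then a single noise satisfies $\epsilon_d(X,K)\lesssim\tau_d\log^2(2d)$ for all $d$.*

### 4.2 Impossibility of a Better Exponent

**Theorem 4.** *Suppose that $x_1,\dots,x_d\in\mathbb X$ and $\lambda>0$ satisfy $\|\sum u_jx_j\|\ge\lambda\sum|u_j|$ for all $u\in\mathbb R^d$. If $K\supseteq\{\sum u_jx_j:\max_j|u_j|\le1\}$, then for $0<\epsilon\le1$,*
$$R_d(K,\epsilon)\ge\frac{\lambda d^2}{3500\,\epsilon}.$$

*Proof Sketch.* If the adversary saw the whole output, this would be a standard packing bound. The difficulty is that the noise may leave the span of the $x_j$, and every linear projection onto that span may have large norm. We construct $2^d$ sets of $d$ queries from a dyadic martingale in $\mathbb X^*$. Each set reads the coefficients of the $x_j$ exactly, and each realization of the noise is small on at least one set. The resulting factor $2^d$ in probability costs only a constant in Lemma 1. ∎

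Let $p(\mathbb X)\in[1,2]$ be the supremum of the types of $\mathbb X$. The worst-case cost of passing from one query to $d$ is
$$\Lambda_d(\mathbb X)=\sup\Big\{\frac{R_d(K,1)}{R_1(K,1)}:R_1(K,1)<\infty\Big\}.$$
The denominator is positive by Theorem 4 with $d=1$.

**Theorem 5.** *For every infinite dimensional separable Banach space,*
$$\lim_{d\to\infty}\frac{\log\Lambda_d(\mathbb X)}{\log d}=\frac1{p(\mathbb X)}.$$
*If $p=p(\mathbb X)>1$ and $\mathbb X$ has type $p$, then $\Lambda_d(\mathbb X)\asymp_{\mathbb X}d^{1/p}$.*

**Example 2 ($L^p$ Spaces).** For $1<p<\infty$, the best type of $L^p[0,1]$ is $\min(p,2)$, and it is attained. Thus $\Lambda_d(L^p[0,1])\asymp_pd^{1/\min(p,2)}$.

### 4.3 The Supremum Norm

In the supremum norm, linear growth already occurs for Cameron–Martin sensitivity.

**Theorem 6.** *Let $I$ be a finite set, and let $\mathbb X=\mathbb R^I$ have the supremum norm. Let $K$ be the unit ball of the Cameron–Martin space of a covariance $C$ with $C(t,t)\le1$ for all $t$. Then for $0<\epsilon\le1$,*
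$$R_d(K,\epsilon)\lesssim d/\epsilon.$$
*For $I=\{-1,1\}^d$ and $C(s,t)=s^\top t/d$, we also have $R_d(K,\epsilon)\gtrsim d/\epsilon$. Moreover, $\Lambda_d(C[0,1])\asymp d$.*

**Example 3 (Gaussian Scale Mixtures).** Noise of the form $X=VZ$ cannot achieve this upper bound. Let $C$ be the identity, and suppose $\epsilon_1(X,K)\le1$. Rescale $V$ and $Z$ so that $P(V\le1)\ge1/4$ and $P(V\ge1)\ge3/4$. For $g\neq0$, Lemma 1 gives $P(|g(X)|\le b)\le2b/\sigma(g)$. When $b$ is the standard deviation of $g(Z)$, this probability is at least $1/6$. Hence $\operatorname{Cov}Z\succeq C/144$. By Anderson's inequality (see Bogachev, 1998), $\|Z\|$ stochastically dominates $\max_{t\in I}|\gamma_t|/12$. Therefore $\operatorname{med}\|X\|\gtrsim\sqrt{\log|I|}$.

## 5 Discussion

The rate $\sqrt d$ of elliptical perturbations is not the general answer, in either direction. For a given covariance on a Hilbert space, other noise does better, sometimes exponentially so. In spaces with $p(\mathbb X)<2$, some sensitivity sets force every additive noise to pay a larger power of $d$.

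Theorem 5 is a worst-case statement over $K$. We determine $R_d$ up to constants for ellipsoids in Hilbert space, but a comparable formula for every $K$ remains open. When $p(\mathbb X)=1$, our proof only places $\Lambda_d$ between constant multiples of $d/\log(2d)$ and $d$. We do not know its exact order for $L^1$. We have also not studied the cost of sampling (2).

## References

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chaudhuri, K., Imola, J., and Machanavajjhala, A. (2019). Capacity bounded differential privacy. *NeurIPS*. arXiv:1907.02159.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Hall, R., Rinaldo, A., and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR* 14.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*. arXiv:0907.3754.

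Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lin, H. and Reimherr, M. (2024). Pure differential privacy for functional summaries with a Laplace-like process. *JMLR* 25. arXiv:2309.00125.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Mirshani, A., Reimherr, M., and Slavković, A. (2019). Formal privacy for functional data with Gaussian perturbations. *ICML*. arXiv:1711.06660.

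Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*. arXiv:1212.0297.

Reimherr, M. and Awan, J. (2019). Elliptical perturbations for differential privacy. *NeurIPS*. arXiv:1905.09420.

Rosiński, J. (1990). On series representations of infinitely divisible random vectors. *Ann. Probab.* 18.

Wei, Y., Bienstock, A., and Polychroniadou, A. (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

## 6 Proofs

Below, $|\cdot|$ is the Euclidean norm, and $\zeta$ is a standard normal vector independent of all other variables.

**Proof of Lemma 1.** Suppose first that $Y$ has a positive continuous density $f$. Define
$$\Phi(y)_i=y_i+t_i\max\{-1,\min(1,y_i/b_i)\}.$$
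This is a piecewise linear bijection of $\mathbb R^d$, whose Jacobian is almost everywhere
$$J(y)=\prod_i\big(1+(t_i/b_i)\mathbf 1\{|y_i|<b_i\}\big).$$
The displacement $\Phi(y)-y$ lies in the box, so (F4) gives
$$1=\int f(\Phi(y))J(y)\,dy\ge e^{-\epsilon}EJ(Y).$$
For general $Y$, apply this to $Y+\eta\zeta$, using (F2). Since $J$ is lower semicontinuous, Fatou's lemma gives $EJ(Y)\le e^\epsilon$ as $\eta\to0$. To obtain closed intervals, apply the result with $b_i'>b_i$ and let $b_i'\downarrow b_i$. ∎

**Proof of Theorem 1.** (a) We may assume that every $\epsilon_d$ is finite. Fix $0<\lambda<\Delta$, and choose $h\in K$ and $g_1\in\mathbb X^*$ with $Eg_1(Z)^2\le1$ and $g_1(h)>\lambda$. The variance is nonzero because $\epsilon_1<\infty$, so we may rescale it to one. Since $\dim\mathbb H=\infty$, we can complete $g_1$ to $G=(g_1,\dots,g_d)$ with $GZ$ standard normal. Shrinking $h$, we may assume $|Gh|=\lambda$.

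The vector $Y=GX$ has density $f(|y|)$, where $f$ is continuous and decreasing on $(0,\infty)$. Privacy along the ray through $Gh$ gives $f(t+\lambda)\ge e^{-\epsilon_d}f(t)$ for $t>0$. Hence $f((1+\lambda/r)t)\ge e^{-\epsilon_d}f(t)$ whenever $0<t\le r$. Integrating over the ball of radius $r$ gives
$$1\ge e^{-\epsilon_d}(1+\lambda/r)^dP(|Y|\le r).$$
Take $r=v\sqrt d$ with $v>v_0$. By the law of large numbers, $\liminf_dP(|Y|\le r)\ge P(V<v)>0$. Thus $\epsilon_d\ge\lambda\sqrt d/v-O(1)$. Now let $\lambda\uparrow\Delta$ and $v\downarrow v_0$.

(b) The variable $1/V$ has density $3u^2$ on $(0,1)$. So in $\mathbb R^n$, the vector $V\zeta$ has density $F_n(|y|^2)$, where
$$F_n(s)=3(2\pi)^{-n/2}\int_0^1u^{n+2}e^{-u^2s/2}\,du$$
is decreasing. At $|y|=r$, the gradient of the log density has length $r\mu$, where $\mu$ is the mean of $u^2$ under the weight $u^{n+2}e^{-u^2r^2/2}$ on $(0,1)$. Clearly $\mu\le1$, and integration by parts gives $r^2\mu\le n+3$. Therefore $r\mu\le\sqrt{n+3}$.

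It follows that for positive definite $A$, the density of $VA^{1/2}\zeta$ satisfies
$$W(A,y)=(\det A)^{-1/2}F_n(y^\top A^{-1}y),\qquad|z^\top\nabla_y\log W(A,y)|\le\sqrt{(n+3)\,z^\top A^{-1}z}.\tag{3}$$
Assume $\Delta<\infty$ and fix $h\in K$. The covariance $A$ of $GZ$ has rank $n\le\min(d,\dim\mathbb H)$, and $|\theta^\top Gh|\le\Delta(\theta^\top A\theta)^{1/2}$ for all $\theta$. Thus $z=Gh$ lies in the range of $A$, and $z^\top A^{-1}z\le\Delta^2$ on that range. Applying (3) there proves (b). ∎

**Proof of Theorem 2.** *Lower bounds.* Let $X$ have $\epsilon_1<\infty$, and put $X_i=\langle X,e_i\rangle$ and $r=\operatorname{med}\|X\|$. Choose $b_i$ with $P(|X_i|\le b_i)\ge1/4$ and $P(|X_i|\ge b_i)\ge3/4$. Lemma 1 in one dimension shows that $P(X_i=0)=0$, so $b_i>0$. Since $P(|X_i|\ge b_i,\ \|X\|\le r)\ge1/4$,
$$\sum_ib_i^2\le4E\big[\|X\|^2\mathbf 1\{\|X\|\le r\}\big]\le4r^2.\tag{4}$$

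Put $c_i=\min(1,a_i/b_i)$. Given $J$ with $|J|=d$, let $s=(\sum_Jc_i^2)^{1/2}$ and $t_i=a_ic_i/s$. The box with half-widths $t_i$, $i\in J$, lies in $K$. Also $t_i/b_i\ge c_i^2/s$, and $c_i^2/s\le1$. Lemma 1 and Jensen's inequality give
$$\epsilon_d\ge\frac14\sum_{i\in J}\log(1+c_i^2/s)\ge\frac s8.$$
Thus $S_d(c)\le8\epsilon_d$ for every $d$. Moreover, $\sum a_i^2/c_i^2\le\sum(a_i^2+b_i^2)<\infty$. This proves necessity in (b).

Now suppose $\epsilon_d\le\epsilon\le1$. Lemma 1 in one dimension gives $1+a_i/(4b_i)\le e$. So $c_i'=a_i/b_i$ is at most $7c_i$, and $S_d(c')\le56\epsilon$. By Cauchy–Schwarz and (4), $\sum_{i\le d}a_i\le112\epsilon r$. Fewer than $d$ indices have $c_i'>56\epsilon/\sqrt d$, and the others satisfy $a_i\le56\epsilon b_i/\sqrt d$. Since $(a_i)$ is nonincreasing, $d\sum_{i>d}a_i^2\le(112\epsilon r)^2$. This proves the lower bound in (a).

*Upper bounds.* Let $c$ be a bounded positive sequence with $\sum a_i^2/c_i^2<\infty$. For $k\in\mathbb Z$, put $I_k=\{i:2^{-k-1}<c_i\le2^{-k}\}$ and $n_k=|I_k|$. With independent Pareto variables $V_k$, set
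$$X=\sum_k2^kV_k\sum_{i\in I_k}a_i\gamma_ie_i.$$
Then $E\|X\|^2\le3\sum a_i^2/c_i^2$.

Let $h=\sum a_iu_ie_i\in K$, and let $h^{(k)}$ and $u^{(k)}$ be the restrictions to $I_k$. Theorem 1(b) and (F2) give
$$L(GX;Gh^{(k)})\le2\sqrt{\min(n_k,d)}\;2^{-k}|u^{(k)}|.$$
By (F1), (F3), and Cauchy–Schwarz, $\epsilon_d^2\le4\sum_k\min(n_k,d)4^{-k}$.

Let $k_*$ be the first index with $\sum_{k\le k_*}n_k\ge d$. The blocks before $k_*$ contain fewer than $d$ indices, so $\sum_{k<k_*}n_k4^{-k}\le4S_d(c)^2$. At least $d$ indices have $c_i>2^{-k_*-1}$, so $\sum_{k\ge k_*}d\,4^{-k}\le\frac{16}3S_d(c)^2$. Hence $\epsilon_d\le7S_d(c)$ for every $d$, which proves sufficiency in (b).

For (a), put $s=\sum_{i\le d}a_i$. Take $c_i=\frac\epsilon{10}\sqrt{a_i/s}$ for $i\le d$, and $c_i=\frac\epsilon{10\sqrt d}$ for $i>d$. Then $7S_d(c)\le7\sqrt2\,\epsilon/10<\epsilon$, and
$$E\|X\|^2\le300\,\epsilon^{-2}\Big(s^2+d\sum_{i>d}a_i^2\Big).$$
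Markov's inequality bounds the median. ∎

**Proof of Theorem 3.** *Error.* Subadditivity and monotonicity give $\tau_n\le(1+n/d)\tau_d$. So each inner sum in (2) has expected norm at most $r(1+m/d)\tau_d$. The series therefore converges almost surely, and
$$E\|X\|=3E\|Z\|\le6r(1+96/\beta)\tau_d\le600\,r\tau_d/\beta.$$

*Reduction to one inequality.* Fix $G$ and $h\in K$ with $z=Gh\ne0$, and fix $\eta>0$. Put
$$w_{kj}=2^{-k}G\xi_{kj},\qquad A=\eta\,\mathrm{Id}+\sum_{k\ge0}\sum_{j\le N_k}w_{kj}w_{kj}^\top.$$
The sum converges almost surely. Given the $N_k$ and $\xi_{kj}$, the vector $Y_\eta=V(GZ+\sqrt\eta\,\zeta)$ has the density $W(A,\cdot)$ of (3), with $n=d$. Since $A\succeq\eta\,\mathrm{Id}$, both $W$ and $\nabla_yW$ are uniformly bounded. The unconditional density $f(y)=EW(A,y)$ is therefore positive and continuously differentiable.

Fix $y$, write $W(A)=W(A,y)$, and define
$$\kappa(A)=z^\top A^{-1}z,\qquad M=E\big[W(A)\sqrt{\kappa(A)}\big]<\infty.$$
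By (3), $|z^\top\nabla f(y)|\le\sqrt{d+3}\,M$. We will show that
$$M\le f(y)/\sqrt d.\tag{5}$$
Granting this for all $y$, we have $|z^\top\nabla\log f|\le2$, and so $L(Y_\eta;tz)\le2t$ for $t>0$. Letting $\eta\to0$ with (F3) gives $L(GX/\epsilon;z)=L(VGZ;\epsilon z/2)\le\epsilon$, as required.

*Proof of (5).* For $w\in\mathbb R^d$, define
$$\Psi(A,w)=\sqrt{\kappa(A)}\,\frac{w^\top A^{-1}w}{d}+\frac{(z^\top A^{-1}w)^2}{\sqrt{\kappa(A)}}.$$
Since $\sum w_{kj}w_{kj}^\top\preceq A$, we have $\sum_{k,j}\Psi(A,w_{kj})\le2\sqrt{\kappa(A)}$.

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ satisfies
$$E\sum_{x\in\Pi}H(x,\Pi)=\int EH(x,\Pi+\delta_x)\,\nu(dx)$$
for every measurable $H\ge0$. The pairs $(k,\xi_{kj})$ form such a process, with intensity $m$ times the law of $\xi$ at each level $k$. Let $\xi'$ be an independent copy of $\xi$, and put $w_k=2^{-k}G\xi'$. We obtain
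$$2M\ge m\sum_{k\ge0}E\big[W(A+w_kw_k^\top)\,\Psi(A+w_kw_k^\top,w_k)\big].\tag{6}$$

Suppose that $\ell=w^\top A^{-1}w\le1$, and let $A'=A+ww^\top$. Then
$$A\preceq A'\preceq2A,\qquad\det A'\le2\det A,\qquad A'^{-1}w=A^{-1}w/(1+\ell).$$
Because $F_d$ is decreasing, $W(A')\ge W(A)/\sqrt2$, whatever the value of $y$. Also $\kappa(A)/2\le\kappa(A')\le\kappa(A)$, which gives $\Psi(A',w)\ge\Psi(A,w)/4$. Thus
$$W(A')\Psi(A',w)\ge\tfrac16W(A)\Psi(A,w).\tag{7}$$

Condition on $A$, and write $\kappa=\kappa(A)$. The functional $g(x)=z^\top A^{-1}Gx$ has $\sigma(g)\ge g(h)=\kappa$. By (1), the event $|g(\xi')|\ge\kappa$ has conditional probability at least $\beta$. On this event, let $k\ge0$ be the least integer with $w_k^\top A^{-1}w_k\le1$.

- If $k=0$, the second term of $\Psi(A,w_k)$ is at least $\kappa^{3/2}$.
- If $k>0$, then $w_k^\top A^{-1}w_k>1/4$, so the first term is at least $\sqrt\kappa/(4d)$.

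Keep only this level in (6), and apply (7). Since $m\beta/6=16d$,
$$2M\ge16d\,E\Big[W(A)\sqrt\kappa\,\min\Big(\kappa,\frac1{4d}\Big)\Big]\ge4E\Big[W(A)\sqrt\kappa\,\mathbf 1\Big\{\kappa\ge\frac1{4d}\Big\}\Big]\ge4M-\frac{2f(y)}{\sqrt d}.$$
This rearranges to (5).

*The consequence.* Let $\epsilon_1(X_0,K)\le\epsilon\le1$ and $r_0=\operatorname{med}\|X_0\|$. If $\sigma(g)>0$, then $g(K)\supseteq(-\sigma(g),\sigma(g))$. Lemma 1 and the bound $e^\epsilon\le1+2\epsilon$ give $P(|g(X_0)|\le b)\le2\epsilon b/\sigma(g)$. Taking $b=\sigma(g)/(8\epsilon)$ shows that
$$\xi=8\epsilon X_0\mathbf 1\{\|X_0\|\le r_0\}$$
satisfies (1) with $\beta=1/4$ and $r=8\epsilon r_0$. The first assertion and Markov's inequality now give $R_d(K,\epsilon)\lesssim\tau_dr_0$. ∎

**Proof of Corollary 1.** The preceding paragraph supplies a bounded $\xi$ satisfying (1). Let $X_j$ be independent noises from Theorem 3 for $2^j$ queries, and put
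$$X=\sum_{j\ge0}\frac{X_j}{(j+1)^2\tau_{2^j}}.$$
The expected norms of the terms are summable. Choose $j$ with $d\le2^j<2d$. By (F2), $\epsilon_d(X,K)\le(j+1)^2\tau_{2^j}\le2(j+1)^2\tau_d$. ∎

**Proof of Theorem 4.** For each $s\in\{-1,1\}^d$, the Hahn–Banach theorem gives $f_s\in\mathbb X^*$ with $\|f_s\|\le1$ and $f_s(x_i)=\lambda s_i$ for all $i$. Let $M(s_1,\dots,s_j)$ be the average of $f_{s'}$ over those $s'$ that begin with $s_1,\dots,s_j$. Define
$$g_j^s=\tfrac12\big[M(s_1,\dots,s_{j-1},1)-M(s_1,\dots,s_{j-1},-1)\big].$$
Then $g_j^s$ depends only on $s_1,\dots,s_{j-1}$, and
$$g_j^s(x_i)=\lambda\mathbf 1\{i=j\},\qquad\sum_js_jg_j^s=f_s-M(\varnothing).$$
Given $x\in\mathbb X$, choose $s_1,s_2,\dots$ in order so that $s_jg_j^s(x)\ge0$. For this choice, $\sum_j|g_j^s(x)|\le2\|x\|$.

Let $\epsilon_d(X,K)\le\epsilon$ and $r>\operatorname{med}\|X\|$. By a union bound, there is a fixed $s$ for which $Y=(g_j^s(X))_{j\le d}$ satisfies
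$$P\Big(\sum_j|Y_j|\le2r\Big)\ge2^{-d-1}.$$
On this event, at least $d/2$ coordinates satisfy $|Y_j|\le b$, where $b=4r/d$.

The image of $K$ under these queries contains $[-\lambda,\lambda]^d$. With $k=\lceil d/\epsilon\rceil$, (F1) gives $L(Y;z)\le k\epsilon\le d+1$ for all $z\in[-k\lambda,k\lambda]^d$. Lemma 1 yields
$$2^{-d-1}(1+k\lambda/b)^{d/2}\le e^{d+1}.$$
Hence $k\lambda/b\le(2e)^4<875$, and so $r=bd/4\ge\lambda d^2/(3500\epsilon)$. ∎

**Proof of Theorem 5.** Theorem 3 gives $\Lambda_d\lesssim T_qd^{1/q}$ whenever $\mathbb X$ has type $q$.

For the lower bound, let $p=p(\mathbb X)$. The theorem of Maurey and Pisier (1976) states that an infinite dimensional Banach space contains $(1+\eta)$-isomorphic copies of $\ell_p^d$ for every $d$ and every $\eta>0$. Choose $x_1,\dots,x_d$ with
$$\tfrac12\|u\|_p\le\Big\|\sum u_jx_j\Big\|\le\|u\|_p,$$
and let $K=\{\sum u_jx_j:\max_j|u_j|\le1\}$. By Hölder's inequality, Theorem 4 applies with $\lambda=d^{1/p-1}/2$. Thus $R_d(K,1)\gtrsim d^{1+1/p}$.

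To bound $R_1$, let $X=\sum U_jx_j$, where the $U_j$ are independent standard Cauchy variables. Then $g(X)$ is Cauchy with scale $\sum|g(x_j)|=\sigma(g)$. When $\sigma(g)>0$, its log density is $1/\sigma(g)$-Lipschitz. So $\epsilon_1(X,K)\le1$.

With probability at least $3/4$, all $|U_j|$ are at most $4d$. Also,
$$E\sum_j|U_j|^p\mathbf 1\{|U_j|\le4d\}\le d\int_0^{4d}\frac{t^p}{1+t^2}\,dt\le\begin{cases}4d^p/(p-1),&p>1,\\ d\log(5d),&p=1.\end{cases}$$
By Markov's inequality, $R_1(K,1)\lesssim_pd$ if $p>1$, and $R_1(K,1)\lesssim d\log(2d)$ if $p=1$. Therefore $\Lambda_d\gtrsim_pd^{1/p}$ in the first case, and $\Lambda_d\gtrsim d/\log(2d)$ in the second. Both assertions follow. ∎

**Proof of Theorem 6.** Here $\sigma(\theta)=(\theta^\top C\theta)^{1/2}$ for $\theta\in\mathbb R^I$. Since $\tau_d\le d$, the upper bound follows from Theorem 3 once we verify (1) with universal $r$ and $\beta$.

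Raise the diagonal entries of $C$ to one, obtaining a correlation matrix $\Sigma\succeq C$. Write $\Sigma^{\circ n}$ for its entrywise $n$th power, and set
$$\Gamma=\sum_{n\ge1}\omega_n\Sigma^{\circ n},\qquad\omega_n=\frac6{\pi^2n^2}.$$
By the Schur product theorem, $\Gamma$ is a correlation matrix and $\Gamma\succeq\omega_1C$. Since $\omega_{n-j}\le4\omega_n$ for $j\le n/2$, we have $\sum_{j=1}^{n-1}\omega_j\omega_{n-j}\le8\omega_n$. Hence $\Gamma^{\circ2}\preceq8\Gamma$. The Schur product theorem and induction then give $\Gamma^{\circ k}\preceq8^{k-1}\Gamma$.

Let $Z\sim N(0,\Gamma)$. Fix $\theta$ with $\sigma(\theta)>0$, and put $Q=\sum_t\theta_t\sin Z_t$. The Hermite expansion
$$\sin x=e^{-1/2}\sum_{k\text{ odd}}(-1)^{(k-1)/2}\frac{\mathrm{He}_k(x)}{k!}$$
decomposes $Q$ into orthogonal Gaussian chaoses $Q_k$ of odd degree $k$. They satisfy
$$\|Q_k\|_{L^2}^2=\frac{\theta^\top\Gamma^{\circ k}\theta}{e\,k!}\le\frac{8^{k-1}}{k!}\|Q_1\|_{L^2}^2.$$
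Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\|Q_k\|_{L^4}\le3^{k/2}\|Q_k\|_{L^2}$. Therefore $\|Q\|_{L^4}\le B\|Q\|_{L^2}$, where $B=\sum_{k\ge1}24^{k/2}/\sqrt{k!}<\infty$.

We also have $\|Q\|_{L^2}\ge\|Q_1\|_{L^2}\ge\sqrt{\omega_1/e}\,\sigma(\theta)\ge\frac25\sigma(\theta)$. The Paley–Zygmund inequality now gives
$$P\big(|Q|\ge\sigma(\theta)/5\big)\ge\frac9{16B^4}.$$
So $\xi=(5\sin Z_t)_{t\in I}$ satisfies (1) with $r=5$ and a universal $\beta$.

For the lower bound, the unit ball of the stated kernel is $K=\{s\mapsto u^\top s/\sqrt d:|u|\le1\}$. The functions $x_j(s)=s_j/d$ satisfy the hypotheses of Theorem 4 with $\lambda=1/d$. Thus $R_d(K,\epsilon)\ge d/(3500\epsilon)$.

Finally, embed this copy of $\mathbb R^I$ isometrically in $C[0,1]$, using bumps with disjoint supports. The bound $R_1(K,1)\lesssim1$ persists, and Theorem 4 applies in the larger space. Hence $\Lambda_d(C[0,1])\gtrsim d$, and Theorem 3 gives the reverse inequality. ∎
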